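# On the Anchored Relaxed Projection Method without Bounded Subdifferentials: A Sharp Stepsize Threshold for Solution Sets with Interior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anchored relaxed projection method for the split feasibility problem with multiple output sets (SFPMOS) is known to converge strongly when the constraint functionals are bounded on every ball. We ask how large a ball is really needed. Let $r$ be the radius up to which the functionals are bounded, scaled by the norms of the linear operators. Let $R$ be the distance from the anchor to the solution set, and let $\lambda\in(0,2)$ be the normalized stepsize. If the solution set has an interior point, we prove strong convergence whenever $\lambda R^2\le 8r^2$. For every triple with $\lambda R^2>8r^2$, we construct such a problem, and a choice of subgradients, for which all iterates stay at distance at least $R/2$ from the solution set. Since $r$ is always positive, small or slowly vanishing stepsizes make the boundedness assumption unnecessary when there is an interior point. Without an interior point, $R<2r$ is sufficient, but a small fixed stepsize is not.

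**Keywords.** Halpern iteration; Multiple output sets; Relaxed projection; Split feasibility problem; Unbounded subdifferential.

## 1. Introduction

The split feasibility problem (SFP) of Censor and Elfving [7] asks for a point of a closed convex set whose image under a linear operator lies in a second closed convex set. Its basic solver is Byrne's CQ algorithm [6]. Reich, Truong and Mai [14] introduced the version with several output sets, which we consider for level sets.

Let $H_0,\dots,H_N$ be real Hilbert spaces, let $A_i:H_0\to H_i$ be bounded linear operators with $A_0=I$, and let $q_i:H_i\to\mathbb R$ be convex and lower semicontinuous, hence continuous. The SFPMOS is to find a point of
$$\Omega=\{x\in H_0: q_i(A_ix)\le0,\ i=0,\dots,N\}.\tag{1.1}$$
We assume throughout that $\Omega\neq\emptyset$.

Following Fukushima [8] and Yang [17], one replaces the $i$th level set at the iterate $x_n$ by
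$$Q_n^i=\{y:q_i(A_ix_n)+\langle\zeta_n^i,y-A_ix_n\rangle\le0\},\qquad \zeta_n^i\in\partial q_i(A_ix_n).$$
The displacement $d_n^i=(I-P_{Q_n^i})A_ix_n$ vanishes if $q_i(A_ix_n)\le0$, and otherwise
$$d_n^i=q_i(A_ix_n)\,\zeta_n^i/\|\zeta_n^i\|^2.\tag{1.2}$$
Xue and Cui [16] combined these displacements with Halpern's anchoring [10]:
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\Big[x_n-\tau_n\sum_{i=0}^NA_i^*d_n^i\Big].\tag{1.3}$$
Here $u\in H_0$ is the anchor, and $\{\alpha_n\}\subset[0,1]$ satisfies
$$\text{(c1)}\ \ \alpha_n\to0,\qquad\qquad\text{(c2)}\ \ \sum_n\alpha_n=\infty .$$
They proved that $x_n\to P_\Omega u$ for a fixed stepsize $\tau$ with $\lambda:=\tau\sum_i\|A_i\|^2\in(0,2)$, and stated the same for a variable stepsize. As is customary [1, 12], they assumed that each $\partial q_i$ is bounded on bounded sets. Equivalently, each $q_i$ is bounded on every ball.

In infinite dimensions this is a real restriction [5]. A standard example on $\ell^2$ is
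$$q(y)=\sum_{k\ge1}y(k)^{2k}-1.\tag{1.4}$$
Write $\mathbf 1_k$ for the $k$th unit vector. At the points $2\cdot\mathbf 1_1+2\cdot\mathbf 1_k$ the displacement (1.2) tends to zero, although their weak limit is infeasible. So demiclosedness fails, and the theory of anchored iterations for quasi-nonexpansive mappings [13] does not apply. The closest earlier work known to us is that of Bauschke, Chen and Wang [2]. They obtained strong convergence without demiclosedness by a different algorithm, which projects onto the intersection of all previously generated half-spaces.

We keep the iteration (1.3) and ask how much boundedness it needs. Define
$$r(q)=\sup\Big\{t>0:\sup_{\|y\|\le t}q(y)<\infty\Big\},\qquad r=\min_{i}\frac{r(q_i)}{\|A_i\|},\qquad R=\operatorname{dist}(u,\Omega),$$
where a quotient with $A_i=0$ is $+\infty$. Continuity gives $r>0$, and the assumption of [16] is $r=\infty$. Under (c1) and (c2), we prove the following.

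1. If $\operatorname{int}\Omega\ne\emptyset$ and $\lambda R^2\le8r^2$, then $x_n\to P_\Omega u$ (Theorem 3.2). In particular, every problem with $\operatorname{int}\Omega\neq\emptyset$ is solved by all sufficiently small fixed stepsizes.
2. This threshold is exact in the worst case. Whenever $\lambda R^2>8r^2$, and for every $\{\alpha_n\}$, the method fails on some problem with a Slater point, for some choice of subgradients (Theorem 3.4).
3. For arbitrary $\Omega$, the condition $R<2r$ is sufficient (Theorem 3.3). However, there is a problem with $\operatorname{int}\Omega=\emptyset$ on which every small fixed stepsize fails for some $\{\alpha_n\}$ and some choice of subgradients (Theorem 3.7).

Section 4 treats variable stepsizes. It includes a rule that needs no boundedness assumption and no knowledge of the data, provided that $\operatorname{int}\Omega\ne\emptyset$. Section 5 specializes the results to the SFP.

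The main idea is to split an iterate into a weak cluster point and a weakly null remainder. Subgradients can blow up only if the remainder has norm at least $r$. The projection steps can enlarge the remainder only to second order, while the anchor damps it. The constant $8$ comes from balancing these two effects.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $B(z,\sigma)$ for a closed ball, and $p=P_\Omega u$. The first lemma is elementary and shows that the center in the definition of $r(q)$ is immaterial.

**Lemma 2.1.** *If $q$ is continuous and convex, then $q$ and $\partial q$ are bounded on every ball of radius less than $r(q)$.*

*Proof.* Fix $y$ and $0<t<t'<t''<r(q)$, and put $\theta=t'/t''$. For $\|h\|\le t'$,
$$q(y+h)\le\theta q(h/\theta)+(1-\theta)q\big(y/(1-\theta)\big).$$
So $q$ is bounded above on $B(y,t')$. It is bounded below there because it has a continuous affine minorant. Every subgradient $\zeta$ at a point of $B(y,t)$ satisfies $(t'-t)\|\zeta\|\le\sup_{B(y,t')}q-\inf_{B(y,t')}q$. □

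We use two known results.

**Lemma 2.2** ([15]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$ for large $n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Lemma 2.3** ([4], based on Hundal's example [11]). *There are closed convex cones $C_1,C_2\subset\ell^2$ with $C_1\cap C_2=\{0\}$ such that some orbit of $\frac12(P_{C_1}+P_{C_2})$ converges to $0$ weakly but not strongly.*

For the iteration (1.3) with $\tau_n>0$, put
$$s_n=\tau_n\sum_iA_i^*d_n^i,\qquad y_n=x_n-s_n,\qquad e_n=\tau_n\sum_i\|d_n^i\|^2,\qquad l_n=\tau_n\sum_i\|A_i^*d_n^i\|.$$
Thus $\|s_n\|\le l_n$. Our convergence proofs use only the following property of the stepsizes, in which $\lambda\in(0,2)$:
$$\alpha_n/\tau_n\to0,\qquad\text{and}\qquad\|s_n\|^2\le\lambda e_n\ \text{ for all large }n.\tag{S}$$

**Lemma 2.4.** *If $B(z,\sigma)\subset\Omega$ with $\sigma\ge0$, then*
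$$\langle s_n,x_n-z\rangle\ge e_n+\sigma l_n.\tag{2.1}$$
*In particular,*
$$\|y_n-p\|^2\le\|x_n-p\|^2-2e_n+\|s_n\|^2.\tag{2.2}$$
*Under (c1), (c2) and (S), the following also hold, where $n_k\to\infty$.*

(i) *$\limsup\|x_n-p\|\le R$ and $\limsup\|y_n-p\|\le R$.*

(ii) *If $x_{n_k}\rightharpoonup\bar x$, then $\langle s_{n_k},x_{n_k}-\bar x\rangle\ge-o(1)\|s_{n_k}\|$.*

(iii) *If $x_{n_k}\rightharpoonup\bar x$, $e_{n_k}=O(\alpha_{n_k})$, and $\limsup\|x_{n_k}-c\|<r$ for some $c\in H_0$, then $\bar x\in\Omega$.*

*Proof.* By (1.2) and the subgradient inequality, $\langle A_i^*d_n^i,x_n-z'\rangle\ge\|d_n^i\|^2$ for $z'\in\Omega$. Minimizing the left side over $z'\in B(z,\sigma)$ and summing over $i$ gives (2.1), and hence (2.2).

(i) For large $n$, (2.2) and (S) give $\|y_n-p\|\le\|x_n-p\|$. Therefore $\|x_{n+1}-p\|-R\le(1-\alpha_n)(\|x_n-p\|-R)$, and (c2) applies.

(ii) Fix $t\in(0,1)$ and let $x^t=(1-t)\bar x+tp$. If $q_i(A_i\bar x)\le0$, then $q_i(A_ix^t)\le0$. Otherwise,
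$$q_i(A_ix^t)<q_i(A_i\bar x)\le\liminf q_i(A_ix_{n_k}).$$
In both cases, for large $k$, we have $q_i(A_ix^t)\le q_i(A_ix_{n_k})$ whenever $d_{n_k}^i\ne0$. Thus $\langle s_{n_k},x_{n_k}-x^t\rangle\ge0$, and so $\langle s_{n_k},x_{n_k}-\bar x\rangle\ge-t\|p-\bar x\|\|s_{n_k}\|$ for large $k$. Since $t$ is arbitrary, (ii) follows.

(iii) By (S), $\sum_i\|d_{n_k}^i\|^2=e_{n_k}/\tau_{n_k}\to0$. By Lemma 2.1, each sequence $\{\zeta_{n_k}^i\}$ is bounded. Hence $\max\{q_i(A_ix_{n_k}),0\}=\|\zeta_{n_k}^i\|\|d_{n_k}^i\|\to0$, and weak lower semicontinuity gives $\bar x\in\Omega$. □

Both counterexamples use the next functional. For $v\in\ell^2$, let $T_kv=(0,\dots,0,v(k),v(k+1),\dots)$.

**Lemma 2.5.** *Let $r_k$ decrease strictly to $r_\infty>0$, and let $K_k>0$ increase to $\infty$. Put*
$$\psi_k(v)=\exp\big(K_k(\|T_kv\|-r_k)\big)-1,\qquad\psi=\sup_{k\ge1}\psi_k .$$

(i) *$\psi$ is continuous and convex, $\psi(0)<0$, and $r(\psi)=r_\infty$.*

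(ii) *If $\psi(v)>0$, the supremum is attained. Every maximizing index $k$ satisfies $|v(k)|\ge r_k-r_{k+1}$ and $\|T_kv\|>r_\infty$. The displacement (1.2) for the subgradient $\nabla\psi_k(v)$ is $\gamma T_kv/\|T_kv\|$ with $0<\gamma<1/K_k$.*

(iii) *If $v_n\rightharpoonup0$ and $\liminf\|v_n\|>r_\infty$, then $\psi(v_n)\to\infty$ and the maximizing indices tend to $\infty$.*

*Proof.* Since $T_kv\to0$, only finitely many $\psi_k(v)$ are positive. So $\psi$ is finite, convex and lower semicontinuous, hence continuous, and a positive supremum is attained. Also $\psi(0)\le \exp(-K_1r_\infty)-1<0$, and $\psi\le0$ on $B(0,r_\infty)$.

If $\psi_k(v)>0$ and $|v(k)|<r_k-r_{k+1}$, then $\|T_{k+1}v\|-r_{k+1}>\|T_kv\|-r_k>0$, so $k$ is not maximizing. Differentiation gives $\gamma=\psi_k(v)/(K_k(\psi_k(v)+1))$. This proves (ii).

In (iii), $\liminf_n\|T_kv_n\|=\liminf_n\|v_n\|$ for each $k$. Taking $k$ large shows that $\psi(v_n)\to\infty$. The maximizing indices tend to $\infty$ by (ii). Finally, (iii) gives $r(\psi)\le r_\infty$, which completes (i). □

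## 3. Fixed Stepsizes

**Algorithm 3.1** ([16, Algorithm 3.5]). Choose $u,x_0\in H_0$ and $\tau>0$ with $\lambda=\tau\sum_i\|A_i\|^2<2$. Run (1.3) with $\tau_n=\tau$.

Under (c1), this algorithm satisfies (S) by the Cauchy–Schwarz inequality. We state the two convergence theorems under (S) so that they can be reused in Section 4.

**Theorem 3.2.** *Assume (c1) and (c2). Let $\{x_n\}$ be generated by Algorithm 3.1 or, more generally, by (1.3) under (S). If $\operatorname{int}\Omega\ne\emptyset$ and*
$$\lambda R^2\le8r^2,$$
*then $x_n\to P_\Omega u$.*

*Proof.* By Lemma 2.4(i), we may assume that $R>0$. Fix a ball $B(z_0,\sigma_0)\subset\Omega$ with $\sigma_0>0$. For $\varepsilon\in(0,1)$, put
$$z=(1-\varepsilon)p+\varepsilon z_0,\qquad\sigma=\varepsilon\sigma_0,\qquad\mu=\frac{2(1+\varepsilon)\|u-z\|^2}{\lambda R^2}.$$
Then $B(z,\sigma)\subset\Omega$, and for some $C>0$ independent of $\varepsilon$,
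$$1<\frac2\lambda<\mu\le\frac2\lambda+C\varepsilon,\qquad\frac{\|u-z\|^2}{4\mu}<r^2.\tag{3.1}$$
The sequences $\{x_n\},\{s_n\},\{e_n\},\{l_n\}$ are bounded by Lemma 2.4(i) and (2.1).

Call a sequence of indices $n_k\to\infty$ *regular* if $x_{n_k}\rightharpoonup\bar x$ and $\|x_{n_k}-\bar x\|\to w$ for some $\bar x$ and $w$. Its *value* is
$$V=\|\bar x-z\|^2+\mu w^2=\mu\lim\|x_{n_k}-z\|^2-(\mu-1)\|\bar x-z\|^2.\tag{3.2}$$
Every sequence of indices tending to $\infty$ has a regular subsequence.

The points $(x_n,\|x_n-z\|^2)$ lie in a compact metrizable space: the product of an interval and a ball of the closed span of $\{x_n\}$ with its weak topology. Their cluster set is compact, and the last expression in (3.2) is upper semicontinuous on it. Hence there is a largest value $V^*$. Since $\mu>1$,
$$\limsup\|x_n-z\|^2\le V^*.\tag{3.3}$$

*Step 1. If $\varepsilon$ is small enough, then $l_{j_k}\to0$ whenever $\{j_k+1\}$ is regular with value $V^*$.*

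Suppose not. After passing to a subsequence, $\{j_k\}$ is regular with weak limit $x'$ and value $V'$, and
$$s_{j_k}\rightharpoonup\bar s,\qquad\|s_{j_k}\|\to a,\qquad l_{j_k}\to l>0,\qquad\langle s_{j_k},x_{j_k}-x'\rangle\to c.$$
Here $a\le l$, and Lemma 2.4 gives $a\le2R$ and $c\ge0$. Since $x_{j_k+1}-(x_{j_k}-s_{j_k})\to0$, expanding (3.2) yields
$$\begin{aligned}0\le V^*-V'&=-2\lim\langle s_{j_k},x_{j_k}-z\rangle+\mu a^2-(\mu-1)(2c+\|\bar s\|^2)\\&\le-2\varepsilon\sigma_0l+C\varepsilon a^2-(2/\lambda-1)(2c+\|\bar s\|^2).\end{aligned}$$
The second line uses (2.1), (S) and (3.1). It follows that $Ca^2\ge2\sigma_0l>0$, so $a\ge2\sigma_0/C$. It also follows that
$$(2/\lambda-1)(2c+\|\bar s\|^2)\le4CR^2\varepsilon.$$
On the other hand, (S) and (2.1) at $p$ give
$$\frac{a^2}\lambda\le\lim\langle s_{j_k},x_{j_k}-p\rangle=c+\langle\bar s,x'-p\rangle\le c+R\|\bar s\|.$$
The left side is at least $4\sigma_0^2/(\lambda C^2)$. The right side is $O(\sqrt\varepsilon)$, with a constant depending only on $\lambda,C,R$. This is impossible for small $\varepsilon$. Fix such an $\varepsilon$.

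*Step 2. Selection of indices.*

Let $\{n_k\}$ be regular with value $V^*$ and data $\bar x,w$. By (c2), we may assume that $\sum_{n=k}^{n_k-1}\alpha_n\ge1$. Define
$$\Phi(x)=\|x-z\|^2+(\mu-1)\|x-\bar x\|^2 .$$
Along a regular sequence with weak limit $x'$ and value $V'$, the function $\Phi$ tends to $V'+(\mu-1)\|x'-\bar x\|^2$. In particular, $\Phi(x_{n_k})\to V^*$. Since $V'\le V^*$ and the norm is weakly lower semicontinuous, passing to regular subsequences shows that
$$0\le\delta_k:=\sup_{m\ge k}\big[\Phi(x_m)-\Phi(x_{n_k})-(\mu-1)\|x_m-x_{n_k}\|^2\big]\to0 .$$

Put $h_n=\alpha_n+l_n$, so that $\|x_{n+1}-x_n\|\le Mh_n$ for a constant $M$. Let $\eta_k=\sqrt{\delta_k}+1/k$. For large $k$, let $m_k\in[k,n_k)$ be the largest index such that
$$\theta_k:=\sum_{n=m_k}^{n_k-1}h_n\ge\eta_k .$$
Then $\|x_{m_k+1}-x_{n_k}\|\le M\eta_k\to0$, so $\{m_k+1\}$ is regular with value $V^*$. Step 1 gives $h_{m_k}\to0$, and hence $\theta_k\to0$. With $M'=1+(\mu-1)M^2$, the definition of $\delta_k$ gives
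$$\Phi(x_{n_k})-\Phi(x_{m_k})\ge-M'\theta_k^2 .$$
Steps with $h_n=0$ do not move the iterate. So there is $j=j_k\in[m_k,n_k)$ with
$$h_j>0,\qquad\Phi(x_{j+1})-\Phi(x_j)\ge-M'\theta_kh_j.\tag{3.4}$$
Moreover, $h_j\le\theta_k\to0$ and $\|x_j-x_{n_k}\|\le M\theta_k\to0$. Thus $x_j$ and $y_j$ both converge weakly to $\bar x$, and their distances from $\bar x$ tend to $w$.

*Step 3. Conclusion.*

By (2.1), Lemma 2.4(ii) and $\|s_j\|\le l_j\to0$,
$$\begin{aligned}\Phi(y_j)-\Phi(x_j)&=-2\langle s_j,x_j-z\rangle-2(\mu-1)\langle s_j,x_j-\bar x\rangle+\mu\|s_j\|^2\\&\le-2e_j-(2\sigma-o(1))\,l_j.\end{aligned}$$
Since $x_{j+1}=y_j+\alpha_j(u-y_j)$, we also have
$$\Phi(x_{j+1})-\Phi(y_j)=2\alpha_j(G+o(1)),\qquad G=\langle u-\bar x,\bar x-z\rangle-\mu w^2 .$$
Together with (3.4), these estimates give
$$e_j+(\sigma-o(1))\,l_j\le\alpha_j(G+o(1)).$$
As $h_j>0$, this forces $\alpha_j>0$ for large $k$. Therefore $G\ge0$ and $e_j=O(\alpha_j)$. In particular,
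$$\mu w^2\le\langle u-\bar x,\bar x-z\rangle\le\tfrac14\|u-z\|^2,$$
so $w<r$ by (3.1). Lemma 2.4(iii) now shows that $\bar x\in\Omega$, and hence $\langle u-p,\bar x-p\rangle\le0$. Using $G\ge0$ and $\|\bar x-p\|\le R$, we obtain
$$V^*\le\langle u-z,\bar x-z\rangle\le2R\|z-p\|+\|z-p\|^2 .$$
By (3.3), $\limsup\|x_n-p\|=O(\sqrt\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. □

Without an interior point, a localization of the proof of [16, Theorem 3.6] gives a condition that does not involve the stepsize.

**Theorem 3.3.** *Assume (c1), (c2) and (S). If $R<2r$, then the sequence generated by (1.3) converges strongly to $P_\Omega u$.*

*Proof.* Choose $\varepsilon\in(0,1)$ with $(\frac14+\frac\varepsilon2)R^2<r^2$, and let $a_n=\|x_n-p\|^2$. For large $n$, (2.2) gives $a_{n+1}\le(1-\varepsilon\alpha_n)a_n+\alpha_nb_n$, where $b_n=0$ if $\alpha_n=0$, and otherwise
$$b_n=\varepsilon a_n+2\langle u-y_n,y_n-p\rangle+\alpha_n\|u-y_n\|^2-(2-\lambda)e_n/\alpha_n .$$
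By Lemma 2.2, it is enough to show that $\limsup b_n\le0$.

Suppose that $b_{n_k}\ge b>0$ and $x_{n_k}\rightharpoonup\bar x$. Then $e_{n_k}=O(\alpha_{n_k})$, so $s_{n_k}\to0$. With $c=(u+p)/2$, we have $\langle u-y,y-p\rangle=R^2/4-\|y-c\|^2$. Hence
$$\limsup\|x_{n_k}-c\|^2\le(\tfrac14+\tfrac\varepsilon2)R^2<r^2,$$
and $\bar x\in\Omega$ by Lemma 2.4(iii). But $\langle u-y,y-p\rangle=\langle u-p,y-p\rangle-\|y-p\|^2$. Thus $\limsup b_{n_k}\le2\langle u-p,\bar x-p\rangle\le0$, a contradiction. □

We now show that Theorem 3.2 is optimal for every stepsize and every anchoring sequence.

**Theorem 3.4.** *Let $\lambda\in(0,2)$ and $R,r>0$ satisfy $\lambda R^2>8r^2$. Let $N\ge0$, and let $\{\alpha_n\}$ satisfy (c1) and (c2). There are a problem (1.1) with $A_i=I$ and an anchor $u$, having these values of $R$ and $r$, such that:*

(i) *all the $q_i$ are negative at some common point;*

(ii) *for a suitable choice of subgradients, the iterates of Algorithm 3.1 with $x_0=u$ and $\tau=\lambda/(N+1)$ stay in a closed half-space at distance $R/2$ from $\Omega$.*

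*In particular, no weak cluster point is a solution.*

*Proof.* By scaling, assume that $R=1$. We take all the $q_i$ equal to one functional $q$ on $\mathbb R\times\ell^2$, use the same subgradient for each $i$, and set $u=0$. The iteration becomes $x_{n+1}=(1-\alpha_n)(x_n-\lambda d_n)$, with $d_n$ given by (1.2).

*Construction.* Choose $\bar r>r$ with $8\bar r^2<\lambda$, and put $\varepsilon=(\bar r-r)/3$ and $r_k=r+2^{1-k}\varepsilon$. Choose $B\ge2/\varepsilon$ so large that
$$c:=\frac{2(1+B^{-2})}\lambda\qquad\text{satisfies}\qquad b:=c\bar r^2<\frac14 .$$
By (c2), there are integers $0=N_0<N_1<\cdots$ with
$$\bar r\prod_{n=N_{k-1}+1}^{N_k-1}(1-\alpha_n)<r_k-r_{k+1}.\tag{3.5}$$
Choose $K_k\uparrow\infty$ such that $K_1\ge\max\{1/\varepsilon,2/r\}$ and
$$4c\bar r\sum_{k\geq1} N_k/K_k\le\tfrac12-2b.\tag{3.6}$$
With $\psi$ from Lemma 2.5, define
$$q(t,v)=\max\Big\{1-t+B\sup_j(-v(j)),\ \psi(v)\Big\}.$$
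Then $r(q)=r$, $q(2,0)<0$ and $q(1,0)=0$. Since $\sup_j(-v(j))\ge0$, we have $\Omega\subset\{t\ge1\}$. So $\operatorname{dist}(0,\Omega)=1$, and (i) holds.

Write $x_n=(t_n,v_n)$. We show by induction that
$$v_n\ge0\ \text{coordinatewise},\qquad\|v_n\|\le\bar r,\qquad0\le t_n\le\tfrac12,\tag{3.7}$$
which gives (ii). For this purpose we follow the quantity $J(t,v)=t-c\|v\|^2$. At a point satisfying (3.7), $q=\max\{1-t,\psi(v)\}$, and there are two kinds of steps.

*Linear steps.* Suppose that $\psi(v)\le1-t$ and that this is the $k$th such step. Only linear steps create new nonzero coordinates, so $v(k)=0$, and we may use the subgradient $(-1,-B\mathbf 1_k)$. The step adds $\Delta=\lambda(1-t)/(1+B^2)$ to $t$ and $B\Delta\mathbf 1_k$ to $v$. Since
$$cB^2\Delta^2=2(1-t)\Delta\ge\Delta,$$
it does not increase $J$. Before the step, $\psi_1(v)\le1$ gives $\|v\|\le r_1+1/K_1\le r+2\varepsilon$. Also $B\Delta\le\varepsilon$, so $\|v\|\le\bar r$ after the step.

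*Exponential steps.* Suppose that $\psi(v)>1-t$. We use $(0,\nabla\psi_k(v))$ for a maximizing index $k$. By Lemma 2.5(ii) and $K_1\ge2/r$, the step leaves $t$ unchanged and multiplies the coordinates $v(j)$, $j\ge k$, by a number in $(0,1)$. Its length is less than $2/K_k$, so it increases $J$ by at most $4c\bar r/K_k$.

*Anchoring.* If $\|v\|\le\bar r$ and $J(t,v)\le b'$ with $b'\ge b$, then for $\theta\in[0,1]$,
$$J(\theta t,\theta v)=\theta J(t,v)+\theta(1-\theta)c\|v\|^2\le b'.$$

*Counting the exponential steps.* We claim that, as long as (3.7) holds, the $k$th linear step occurs no later than time $N_{k-1}$. The first occurs at time $0$. Suppose the claim holds for $k$. By (3.5), for $n\ge N_k$ and $j\le k$,
$$v_n(j)<r_k-r_{k+1}\le r_j-r_{j+1}.$$
So, by Lemma 2.5(ii), no index $j\le k$ is used in an exponential step at a time $n\ge N_k$. If the $(k+1)$th linear step has not occurred before time $N_k$, then all later coordinates of $v_{N_k}$ vanish, so the step at time $N_k$ is linear. This proves the claim. It also shows that the index $k$ is used in at most $N_k$ exponential steps.

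Consequently, if (3.7) holds up to time $n$, then $J(x_{n+1})\le b+(\frac12-2b)$ by (3.6). Hence $t_{n+1}\le J(x_{n+1})+c\bar r^2\le\frac12$. The other parts of (3.7) are preserved by all three operations, which completes the induction. □

**Remark 3.5.** In this example it is the anchor that destroys convergence. With $\alpha_n\equiv0$, the iterates are Fejér monotone with respect to a set with interior, so they converge strongly [3, Chapter 5]. The limit is feasible because $\partial q$ is locally bounded. Letting $\lambda\uparrow2$ in Theorem 3.4 also shows that the constant $2$ in Theorem 3.3 is the largest one valid for all stepsizes.

It remains to show that the interior point in Theorem 3.2 cannot be omitted. Take the cones of Lemma 2.3 and put
$$F=\tfrac12\big(\operatorname{dist}^2(\cdot,C_1)+\operatorname{dist}^2(\cdot,C_2)\big),\qquad S_\tau=I-\tau\nabla F\quad(0<\tau\le\tfrac12).$$
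The function $F$ is weakly lower semicontinuous and vanishes only at $0$. Its gradient $2I-P_{C_1}-P_{C_2}$ is monotone, $2$-Lipschitz and positively homogeneous, and $\|\nabla F\|^2\le4F$. Each $S_\tau$ is nonexpansive. The next lemma transfers Lemma 2.3 to other stepsizes by comparing orbits, an idea also used in [4, 9].

**Lemma 3.6.** *For each $\varepsilon>0$ there is a unit vector $a$ with $\|\nabla F(a)\|\le\varepsilon$ and $\|S_\tau^na\|\ge1-\varepsilon$ for all $n$ and all $\tau\in(0,\frac12]$.*

*Proof.* Let $\{w_m\}$ be the orbit of $S_{1/2}$ in Lemma 2.3. Since $\|w_{m+1}\|^2\le\|w_m\|^2-F(w_m)$, its norms decrease to a positive limit and $F(w_m)\to0$. For $a=w_m/\|w_m\|$, we therefore have $F(a)\to0$ and $\inf_j\|S_{1/2}^ja\|\to1$ as $m\to\infty$.

Let $X_\tau$ be the polygonal path with $X_\tau(n\tau)=S_\tau^na$, and let $g_\tau=-X_\tau'$. Thus $g_\tau$ is the gradient of $F$ at the preceding vertex, which lies within $\|g_\tau\|/2$ of $X_\tau$. The descent inequality $F(S_\tau v)\le F(v)-\frac\tau2\|\nabla F(v)\|^2$ gives $\int_0^\infty\|g_\tau\|^2\le2F(a)$. By monotonicity,
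$$\big(\|X_\tau-X_{1/2}\|^2\big)'\le(\|g_\tau\|+\|g_{1/2}\|)^2$$
almost everywhere, so $\|X_\tau-X_{1/2}\|^2\le8F(a)$ at all times. Each edge of $X_{1/2}$ has length at most $\sqrt{F(a)}$. Hence $\|S_\tau^na\|\ge\inf_j\|S_{1/2}^ja\|-4\sqrt{F(a)}$, and it suffices to take $m$ large. □

**Theorem 3.7.** *There are a problem (1.1), with $N=2$, $A_i=I$ and $\Omega$ a half-line, and an anchor $u$ with the following property. For every $\tau\in(0,10^{-3}]$, one can choose subgradients and a sequence $\{\alpha_n\}\subset[0,1]$ satisfying (c1) and (c2) so that Algorithm 3.1, started at $u$, does not converge weakly.*

*Proof.* Put $\varepsilon=10^{-3}$ and take $a$ from Lemma 3.6.

*Construction.* Consider all polygonal paths whose vertices, at the times $n\tau$, satisfy
$$\hat v_0=0,\qquad\hat v_{n+1}=S_\tau\hat v_n+\tau b_na,\qquad0\le b_n\le2,\quad0<\tau\le\varepsilon.\tag{3.8}$$
Let $Y_\theta$ be the set of points they reach up to time $\theta$. This set is bounded, and
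$$Y_{\theta+1/4}\subset Y_\theta+\tfrac14\,\overline{\operatorname{conv}}\big(-\nabla F(Y_{\theta+1/4})\big)+[0,\tfrac12]a.$$
The Hausdorff measure of noncompactness $\chi$ therefore satisfies $\chi(Y_{\theta+1/4})\le\chi(Y_\theta)+\frac12\chi(Y_{\theta+1/4})$. Since $Y_0=\{0\}$, the set $Y_5$ is relatively compact. Hence
$$r_k:=\varepsilon+2^{-k}+\sup_{y\in Y_5}\|T_ky\|$$
decreases strictly to $\varepsilon$.

By weak compactness, there are $f_k>0$ such that $F(v)\ge f_k$ whenever $\|v\|\le1$ and $|v(k)|\ge r_k-r_{k+1}$. Choose $K_k\uparrow\infty$ with $\sum_k9/(f_kK_k)\le\varepsilon$, and take $\psi$ from Lemma 2.5. On $\mathbb R\times\ell^2$, define
$$q_0(t,v)=\max\{6-2t-2\langle a,v\rangle,\ 4-t,\ \psi(v)\},\qquad q_i(t,v)=\operatorname{dist}(v,C_i)\quad(i=1,2).$$
Then $\Omega=[4,\infty)\times\{0\}$. Let $u=0$, fix $\tau\le\varepsilon$, and write $S=S_\tau$.

For $t<4$, we choose subgradients so that the step before anchoring has one of three types. If $\psi(v)$ exceeds both affine terms, it has type 3. Otherwise it has type 1 if $t+2\langle a,v\rangle<2$, and type 2 if not. The steps are:

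1. $(t,v)\mapsto(t+\tau b,\ Sv+\tau ba)$, where $b=(3-t-\langle a,v\rangle)/2$;
2. $(t,v)\mapsto(t+\tau(4-t),\ Sv)$;
3. $(t,v)\mapsto(t,\ Sv+\xi)$, where $\|\xi\|<\tau/K_k$ and $k$ is a maximizing index of $\psi$.

Let $D=\{0\le t\le8\varepsilon,\ \|v\|\le\varepsilon\}$. We construct a finite cycle that starts at any point of $D$, reaches $t\ge3.6$, and returns to $D$. Time is counted from the start of the cycle, and $\alpha_n=0$ in the first two phases.

*Phase 1: $n\le n_1:=\lceil4/\tau\rceil$.* Let $b_n=b$ at steps of type 1 and $b_n=0$ otherwise. Put $\beta_n=\tau\sum_{j<n}b_j$, and define $\hat v_n$ by (3.8). We show by induction that no step has type 3, that $0\le b_n\le2$, that $\beta_n\le0.7$, and that $\beta_n\le t_n<4$.

The induction hypothesis, nonexpansiveness and $\|\nabla F(a)\|\le\varepsilon$ give
$$\|v_n-\hat v_n\|\le\varepsilon,\qquad\|\hat v_n-\beta_na\|\le n\tau\varepsilon\le5\varepsilon.\tag{3.9}$$
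Since $\hat v_n\in Y_5$, we have $\|T_kv_n\|\le r_k$ for all $k$, which excludes type 3. A step of type 2 clearly preserves the hypothesis. At a step of type 1, we have $t_n+2\langle a,v_n\rangle<2$ and $\langle a,v_n\rangle\ge\beta_n-6\varepsilon$. These imply
$$\beta_n<\tfrac23+4\varepsilon,\qquad t_n<2+12\varepsilon,\qquad0.49\le b_n\le2,$$
so the hypothesis is again preserved.

There are at most $0.7/(0.49\tau)<1.5/\tau$ steps of type 1, and hence at least $2.5/\tau$ steps of type 2. Therefore $t_{n_1}\ge4-4\exp(-2.5)>3.6$. At the first step of type 2, $t_n=t_0+\beta_n$, so $2\le3\beta_n+20\varepsilon$. Thus $\beta:=\beta_{n_1}\in[0.65,0.7]$.

*Phase 2: $n\ge n_1$.* We have $e_n\ge2\tau F(v_n)$ and $\|s_n\|^2\le3\tau e_n\le e_n$. Since $\|x_0-p\|^2\le17$, (2.2) gives $\sum_n\tau F(v_n)\le9$. By Lemma 2.5(ii), as long as $\|v_n\|\le1$, the perturbations $\xi$ have total length at most $\sum_k9/(f_kK_k)\le\varepsilon$. Induction from (3.9) now gives
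$$\|v_n-\beta S^{n-n_1}a\|\le7\varepsilon,\qquad3.6\le t_n<4 .$$
Indeed, these bounds imply $\|v_n\|\le0.71$ and $t_n+2\langle a,v_n\rangle>2$, which excludes type 1.

By Lemma 3.6, $\|v_n\|\ge\frac12$. Also $F(v_n)\to0$, so $v_n\rightharpoonup0$ and $\nabla F(v_n)\to0$. Restrict $n$ to a subsequence along which $\|v_n\|\to w\ge\frac12$.

*Phase 3.* In the $m$th cycle, choose $\alpha\in(0,1/m)$ and an integer $J\ge1$ with
$$(1-\alpha)^Jw<\varepsilon<(1-\alpha)^{J-1}w.$$
Stop Phase 2 at time $n$ and perform $J$ steps with anchoring parameter $\alpha$. Denote the resulting points by $(t^{n,j},v^{n,j})$, $0\le j\le J$.

We claim that $v^{n,j}-(1-\alpha)^jv_n\to0$ as $n\to\infty$. This is trivial for $j=0$. If it holds for some $j<J$, then Lemma 2.5(iii) shows that the next step has type 3 for large $n$, with $\xi\to0$. Moreover $\nabla F(v^{n,j})\to0$, so the claim holds for $j+1$.

For large $n$, we thus have $\|v^{n,J}\|\le\varepsilon$ and $0\le t^{n,J}=(1-\alpha)^Jt_n\le8\varepsilon$. Fixing such an $n$ closes the cycle.

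Now concatenate the cycles, starting at $u\in D$. Condition (c1) is clear. Each cycle contributes $J\alpha\ge1-(1-\alpha)^J\ge\frac12$ to $\sum\alpha_n$, so (c2) holds. The first coordinate of $x_n$ is infinitely often at most $8\varepsilon$ and infinitely often at least $3.6$. □

**Remark 3.8.** Unlike in Theorem 3.4, the sequence $\{\alpha_n\}$ here is part of the construction. It depends on $\tau$ and contains zeros. We do not determine the optimal bound on $R/r$ for a given $\lambda$ when $\operatorname{int}\Omega$ may be empty.

## 4. Variable Stepsizes

Applying Theorem 3.2 with a fixed stepsize requires information about $R$, $r$ and the norms $\|A_i\|$. A slowly vanishing relaxation of the variable stepsize of [16] avoids all three.

**Algorithm 4.1.** Choose $u,x_0\in H_0$ and $\{\rho_n\}\subset(0,2)$. Run (1.3) with
$$\tau_n=\rho_n\frac{\sum_i\|d_n^i\|^2}{\|\sum_iA_i^*d_n^i\|^2}.$$
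If the denominator vanishes, put $\tau_n=1$.

When the denominator vanishes, (2.1) shows that $x_n\in\Omega$. We continue the iteration in this case, since $x_n$ need not equal $P_\Omega u$. Apart from this, the choice $\rho_n\equiv1$ is [16, Algorithm 4.4].

**Theorem 4.2.** *Assume (c1) and (c2), and let $\{x_n\}$ be generated by Algorithm 4.1.*

(i) *Let $\rho_n\equiv\rho$. If $\operatorname{int}\Omega\ne\emptyset$ and $\rho R^2\le8r^2$, or if $R<2r$, then $x_n\to P_\Omega u$.*

(ii) *Let $\rho_n\equiv\rho$. Whenever $\rho R^2>8r^2$, there is a problem with a Slater point and these values of $R$ and $r$ on which, for $x_0=u$ and suitable subgradients, no weak cluster point is a solution.*

(iii) *If $\operatorname{int}\Omega\ne\emptyset$, $\rho_n\to0$ and $\alpha_n/\rho_n\to0$, then $x_n\to P_\Omega u$ for arbitrary continuous convex functionals $q_i$.*

*Proof.* We have $\|s_n\|^2=\rho_ne_n$. When the denominator is nonzero, the Cauchy–Schwarz inequality gives $\tau_n\ge\rho_n/\sum_i\|A_i\|^2$.

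In case (i), condition (S) therefore holds with $\lambda=\rho$, and Theorems 3.2 and 3.3 apply.

For (ii), take the example of Theorem 3.4 with $\lambda=\rho$. All the $d_n^i$ are equal and nonzero, so $\tau_n=\rho/(N+1)$ and the two algorithms coincide.

In case (iii), condition (S) holds with every $\lambda\in(0,2)$. Since $r>0$, we may choose $\lambda$ with $\lambda R^2\le8r^2$ and apply Theorem 3.2. □

**Remark 4.3.** For $\rho=1$ and $\operatorname{int}\Omega\ne\emptyset$, the exact worst-case condition is $R\le2\sqrt2\,r$. The parameters $\alpha_n=1/(n+1)$ and $\rho_n=1/\log(n+3)$ satisfy the conditions in (iii).

## 5. An Application

Consider the SFP with solution set $\Omega=\{x:q_0(x)\le0,\ q_1(Ax)\le0\}$, where $q_0$ and $q_1$ are continuous and convex. Taking $N=1$ in Theorems 3.2 and 4.2 gives the following result.

**Corollary 5.1.** *Assume (c1) and (c2), and suppose that $q_0(z)<0$ and $q_1(Az)<0$ for some $z$. Then Algorithm 3.1 converges strongly to $P_\Omega u$ if $0<\tau(1+\|A\|^2)<2$ and*
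$$\tau(1+\|A\|^2)\operatorname{dist}^2(u,\Omega)\le8\min\Big\{r(q_0),\frac{r(q_1)}{\|A\|}\Big\}^2 .$$
*Algorithm 4.1 converges strongly to $P_\Omega u$ for every anchor $u$ if $\rho_n\to0$ and $\alpha_n/\rho_n\to0$.*

For example, let $q_0$ be bounded on bounded sets and let $q_1$ be the functional (1.4). Then $q_1\le0$ on the unit ball, while $q_1(t\mathbf 1_k)\to\infty$ for $t>1$. So $r(q_1)=1$, and the displayed condition becomes
$$\tau(1+\|A\|^2)\|A\|^2\operatorname{dist}^2(u,\Omega)\le8 .$$
Under the hypotheses of Corollary 5.1, the method thus converges strongly even though the relaxed projection for $q_1$ violates demiclosedness.
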